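# A Short Proof of the 12-Approximation for Bandwidth and Storage Allocation under Real Time Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of a set of weighted requests asks for a contiguous part of one channel, for a given duration inside a given time window. The goal is to schedule a subset of maximum weight on disjoint rectangles of the time/bandwidth plane. Leonardi, Marchetti-Spaccamela and Vitaletti gave a pseudopolynomial time 12-approximation for this problem.

We prove their theorem by a short argument that uses no linear program, no rounding of bandwidths and no outside result. The main step is a one-paragraph proof of Gergov's theorem that intervals of load at most 1 can be packed into three strips of height 1. A variant of the algorithm has ratio at most 12 in polynomial time.

## 1 Introduction

A service manager must decide which reservations to accept on a shared channel. An accepted reservation holds the same block of adjacent frequencies for its whole duration, and must run between its release time and its deadline. Leonardi, Marchetti-Spaccamela and Vitaletti [LMV00] met this question in satellite communication and called it the Rectangle Packing (RP) problem. Their main result, Theorem 3.6, is a 12-approximation that runs in pseudopolynomial time. They round bandwidths to powers of two, solve a linear program, distribute replicas of the requests among many "stable" solutions, and colour the intersection graph of the best one.

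One related problem is bandwidth allocation, in which the block need not be contiguous. Bar-Noy, Bar-Yehuda, Freund, Naor and Schieber [BBFNS01] approximate it by the local ratio technique. Berman and DasGupta [BD00] give a similar two-pass algorithm for real time scheduling.

A second related problem is Dynamic Storage Allocation, in which all time intervals are fixed and all requests must be packed. Gergov [Ger96, Ger99] showed that three times the maximum load is always enough space. His construction maintains and splits a family of horizontal segments, places rectangles on them with limited overlap, and then colours the overlap graph. For RP with fixed time intervals, ratios below 2 are known by much longer arguments [MW20].

The simplest earlier route to the theorem that we know combines these two lines of work, as in [BBFNS01]. It runs local ratio separately on wide and on narrow requests, and passes the narrow solution to Gergov's algorithm. This gives the ratio 2 + 3·3 = 11, with the geometric difficulty left inside Gergov's theorem.

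**Results of the paper.** We give a complete proof of the pseudopolynomial 12-approximation, for arbitrary bandwidths, windows and benefits on a single channel (Theorem 3.4). It simplifies the route just described in two places.

The main simplification is in the packing step. We pile the requests on fixed time points, called pegs, and colour the pegs instead of the rectangles. A peg has at most two neighbours when it is removed, so three colours suffice, and one observation shows that each colour class is a packing. There are no segments to split and no overlap graph to analyse. The second simplification is that a single run of the selection step handles wide and narrow requests together, with no feasibility test.

We also obtain the ratio 10.5/(1−ε) in time polynomial in the input size and 1/ε (Theorem 4.2). We do not reprove two side results of [LMV00]: the ratio 6 when all bandwidths are powers of two, and the extension to several channels.

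The selection step is the method of [BBFNS01, BD00] with the recursion unrolled, and the threshold used in Section 4 also comes from those papers. The statement of Lemma 3.3 is Gergov's. So is the idea of working from the lowest position upwards and placing a request only when it meets no other position. Our contribution is the reduction to coloured pegs and the proof that results. Our descriptions of these earlier algorithms are from memory, and no proof below depends on them.

**Structure of the paper.** Section 2 defines the problem. Section 3 contains the whole proof of the main theorem. Section 4 gives the polynomial time version.

## 2 The RP problem

The channel has bandwidth 1. Request $i\in\{1,\dots,n\}$ has an integer release time $r_i\ge 0$, an integer deadline $d_i$, an integer length $l_i$ with $1\le l_i\le d_i-r_i$, a rational bandwidth $b_i\in(0,1]$ and an integer benefit $\omega_i>0$. A solution accepts some requests and gives each of them a rectangle

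$$[t(i),t(i)+l_i)\times[f(i),f(i)+b_i)\ \subseteq\ [r_i,d_i)\times[0,1).$$

The rectangles must be pairwise disjoint. We write $OPT$ for the largest total benefit of a solution, and $T$ for the latest deadline.

We may assume that start times are integers. Indeed, rounding them all down respects the windows and preserves every relation $t(i)+l_i\le t(j)$. Time therefore consists of unit *slots* $0,\dots,T-1$.

A *copy* $p$ is a request together with an admissible start time. It occupies an interval $I_p$ of slots, the last of which is $e_p$. It inherits the bandwidth $b_p$ and the benefit $\omega_p$ of its request. There are at most $nT$ copies.

For a set $A$ of copies, let $\omega(A)$ be its total benefit. Its *load* in slot $t$ is the total bandwidth of the copies in $A$ that contain $t$. We call $A$ *packable* if there are bases $f(p)\in[0,1-b_p]$ that make its rectangles disjoint. A solution is thus a packable set with at most one copy of each request. Its load is at most 1 in every slot.

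## 3 A peg based approximation algorithm

Call a copy *narrow* if its bandwidth is at most 1/2, and *wide* otherwise. The algorithm has three steps:

1. Select a set $S$ of copies with $\omega(S)\ge OPT/3$.
2. Split the narrow copies of $S$ into three packable sets.
3. Output the best among these three sets and the set of wide copies of $S$.

### 3.1 The selection of the copies

Order the copies by non-decreasing last slot, breaking ties by request number. We write $q<p$ when $q$ precedes $p$. For $q\le p$ define

$$a(q,p)=\begin{cases}1&\text{if $q$ and $p$ are copies of the same request},\\ 2b_p&\text{if their requests differ and } e_q\in I_p,\\ 0&\text{otherwise.}\end{cases}$$

The selection makes two passes.

1. For each copy $p$ in increasing order, set $y_p=\max\{0,\ \omega_p-\sum_{q<p}a(q,p)\,y_q\}$.
2. Start with $S=\emptyset$. For each copy $q$ in decreasing order, add $q$ to $S$ if $y_q>0$ and $\sum_{p\in S}a(q,p)<1$.

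**Lemma 3.1** $\omega(S)\ge OPT/3$.

**Proof:** Since $a(p,p)=1$, the first pass ensures that

$$\omega_p\le\sum_{q\le p}a(q,p)\,y_q,\qquad\text{with equality if } y_p>0. \tag{1}$$

For a set $A$ of copies put $a(q,A)=\sum_{p\in A,\ p\ge q}a(q,p)$. Summing (1) over $A$ gives $\omega(A)\le\sum_q y_q\,a(q,A)$, with equality for $A=S$.

An optimal solution $O$ has at most one copy of the request of $q$, and load at most 1 in slot $e_q$. Hence $a(q,O)\le 1+2=3$. If $y_q>0$ then $a(q,S)\ge1$, because either $q\in S$ or the second pass rejected $q$ on finding a sum of at least 1. Therefore

$$OPT\le 3\sum_q y_q\le 3\,\omega(S).\qquad\blacksquare$$

**Lemma 3.2** *The set $S$ has at most one copy of each request. Its narrow copies have load at most 1 in every slot, and no two of its wide copies share a slot.*

**Proof:** Two copies $q<p$ of one request have $a(q,p)=1$, so they are not both in $S$.

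Now take any copies of $S$ that share a slot $t$, and let $q$ be the first of them. Each other one, say $p$, was already in $S$ when $q$ was added. It contains $e_q$, since $t\le e_q\le e_p$, and so $a(q,p)=2b_p$. As $q$ was accepted, these other copies have total bandwidth less than 1/2. Thus none of them is wide, and if $q$ is narrow then the total including $q$ is less than 1. ■

### 3.2 The algorithm for obtaining three packings

Let $A$ be a set of copies with load at most 1 in every slot. Plant a *peg* in each slot that is the last slot of some copy in $A$. Each peg carries a *pile*, initially empty and of height 0.

1. While pegs remain, repeat the following round.

   (a) Put each unplaced copy $p$ whose interval contains exactly one remaining peg on top of that peg's pile. That is, let $f(p)$ be the height of the pile, and then raise the height by $b_p$.

   (b) Remove a peg whose pile is lowest. Its copies keep their bases. Its *neighbours* are the nearest remaining pegs to its left and to its right, where these exist.

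2. Go through the pegs in reverse order of removal. Give each peg one of three colours, different from the colours of its at most two neighbours. Each copy takes the colour of the peg on which it was piled.

**Lemma 3.3** *The algorithm splits $A$, in polynomial time, into three packable sets, namely its colour classes.*

**Proof:** There are at most $|A|$ rounds. Every interval starts with at least one peg, and pegs are removed one at a time, so every copy is placed. The copies of one pile all contain its peg. Hence the pile has height at most 1, and its rectangles are disjoint by construction.

It remains to consider copies $p$ and $q$ of the same colour that share a slot and lie on different pegs $u$ and $v$, respectively. Say $u$ is removed before $v$, and look at the moment of its removal. The two pegs have the same colour, so $v$ is not a neighbour of $u$, and some remaining peg $z$ lies strictly between them. The interval $I_p\cup I_q$ contains $u$ and $v$, and therefore $z$. But $u$ is the only remaining peg in $I_p$. So $I_q$ contains both $z$ and $v$, which means that $q$ has not been placed yet. With heights taken at this moment, the choice of $u$ gives

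$$f(p)+b_p\ \le\ \text{height}(u)\ \le\ \text{height}(v)\ \le\ f(q).$$

The two rectangles are therefore disjoint. ■

### 3.3 Obtaining a feasible solution

**Theorem 3.4** *The algorithm is a 12-approximation for the RP problem. It runs in time polynomial in the input size and $T$.*

**Proof:** By Lemma 3.2, the wide copies of $S$ can all be packed at base 0. By Lemmas 3.2 and 3.3, the narrow copies split into three packable sets. No request occurs twice in $S$, so all four sets are solutions. By Lemma 3.1, the best of them has benefit at least $\omega(S)/4\ge OPT/12$.

The selection takes $O((nT)^2)$ arithmetic operations. The numbers involved have length polynomial in the input size and $T$: if $B$ is a common denominator of the bandwidths, then the $k$-th value $y_p$ is a multiple of $B^{-k}$ in $[0,\omega_p]$. ■

## 4 A polynomial time algorithm

This section is not needed for Theorem 3.4. Fix a rational $\varepsilon\in(0,1)$, and change the selection in two ways.

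- In the definition of $a(q,p)$, replace $2b_p$ by a given rational $c_p\ge0$ that depends only on the request of $p$.
- In the first pass, compute the residual $\rho_p=\omega_p-\sum_{q<p}a(q,p)\,y_q$. Set $y_p=\rho_p$ if $\rho_p\ge\varepsilon\omega_p$, and $y_p=0$ otherwise.

The proof of Lemma 3.2 still shows that $S$ has at most one copy of each request. It also shows that, among any copies of $S$ sharing a slot, all but the first have total $c$-value less than 1.

**Lemma 4.1** *Suppose that in every solution the copies containing any one slot have total $c$-value at most $K$. Then $(1-\varepsilon)\,OPT\le(1+K)\,\omega(S)$, and $S$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

**Proof:** The sum in (1) is now at least $(1-\varepsilon)\omega_p$ for every $p$, and it still equals $\omega_p$ if $y_p>0$. Also $a(q,O)\le1+K$. The bound follows as in Lemma 3.1.

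Call $p$ *positive* if $y_p>0$. Only positive copies affect either pass. Apply the equality in (1) to the last positive copy of request $i$. It shows that the $y$-values of this request sum to at most $\omega_i$. Each positive value is at least $\varepsilon\omega_i$, so there are at most $n/\varepsilon$ positive copies in all. In particular, the numbers have polynomial length, as before.

It remains to find the next positive copy without scanning all copies. Let $Q$ be the set of positive copies found so far. For an unscanned copy $p$ and $q\in Q$ we have $e_q\le e_p$, so $e_q\in I_p$ exactly when $p$ starts no later than $e_q$. For a fixed request, the residual computed from $Q$ is therefore a step function of the start time, and it changes only at the times $e_q+1$ with $q\in Q$. So it suffices to test, for each request, its first unscanned copy and its unscanned copies starting at these times. The earliest tested copy that meets the threshold is the next positive copy. If none does, the pass is over. ■

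**Theorem 4.2** *For every rational $\varepsilon\in(0,1)$, the RP problem has a $10.5/(1-\varepsilon)$-approximation that runs in time polynomial in the input size and $1/\varepsilon$. In particular, $\varepsilon=1/8$ gives a polynomial time 12-approximation.*

**Proof:** Let $OPT_1$ be the optimum for the requests of bandwidth greater than 1/3, and $OPT_2$ the optimum for the others. Then $OPT\le OPT_1+OPT_2$.

On the first group use $c_p=1$, for which $K=2$. No two selected copies share a slot, so they form a solution. Its benefit $W_1$ satisfies $(1-\varepsilon)\,OPT_1\le3W_1$.

On the second group use $c_p=3b_p/2$, for which $K=3/2$. The selected copies have load less than $2/3+1/3=1$ in every slot. Lemma 3.3 splits them into three solutions. The best has a benefit $W_2$ with $(1-\varepsilon)\,OPT_2\le\frac52\cdot3W_2$.

Adding the two bounds gives $(1-\varepsilon)\,OPT\le10.5\max\{W_1,W_2\}$. ■
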